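# Memory Loss at the Edge of Chaos: A Cube-Root Law for Information Propagation in Finite Width Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory predicts that a network initialized at the edge of chaos carries the geometry of its inputs to unlimited depth. We determine how deep that geometry survives at finite width $n$. For fully connected Gaussian networks with normalized layers, and for a class of activations that includes ReLU and tanh, the answer is $n^{1/3}$. Well below this depth, the angles between the inputs can be recovered from the last layer. Well above it, the law of the last layer no longer depends on them, in total variation. The loss comes earlier than in the ordered phase, where the angles survive to every depth $o(n)$. We find the exact profile of the transition and show that, for varying widths $n_\ell$, it is governed by $\sum_\ell \ell^2/n_\ell$. As an application, learning from the features of layer $L=o(n^{2/5})$ requires order $1+L^3/n$ examples, and a linear readout achieves this order on clustered data.

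## 1 Introduction

A standard rule for initializing a deep network is to place it at the *edge of chaos* (Poole et al., 2016; Schoenholz et al., 2017). At infinite width, each layer applies a deterministic map to the correlation between two inputs. In the ordered and chaotic phases, all correlations approach a fixed point exponentially fast. On the boundary between the phases the approach is only polynomial (Hayou et al., 2019), so the depth scale for information propagation diverges.

At finite width, each layer also adds noise, which must cut this divergence off. Finite width theory identifies the depth-to-width ratio $L/n$ as the parameter controlling the noise (Hanin and Rolnick, 2018; Roberts et al., 2022; Li and Nica, 2024), which suggests a cutoff at depth of order $n$. To our knowledge, the depth at which a critical network actually stops carrying information about the angles between its inputs has not been determined. We show that it is of order $n^{1/3}$.

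### 1.1 Main Results for the Information Depth

Let $\varphi$ be non-decreasing, Lipschitz and not affine. Assume that $\varphi'$ is a Lipschitz function plus a step function with finitely many jumps. Examples are ReLU, leaky ReLU, ELU, tanh and hard tanh. For a unit input $x$, set $h_0(x)=x$ and

$$
z_\ell(x)=W_\ell h_{\ell-1}(x)+\sigma b_\ell\in\mathbb R^{n_\ell},\qquad h_\ell(x)=\frac{\varphi(z_\ell(x))}{\|\varphi(z_\ell(x))\|},
$$

with $0/0=0$. The entries of all $W_\ell$ and $b_\ell$ are independent $\mathcal N(0,1)$ variables, and $\sigma\ge0$. The weight variance is absorbed into $\varphi$. The normalization holds the pre-activation variance fixed, as in the mean field analysis. For ReLU with $\sigma=0$, $h_\ell(x)$ is exactly the direction of the hidden vector in the usual He-initialized network.

Let $Z,Z_c$ be centered jointly Gaussian variables with variances $1+\sigma^2$ and covariance $c+\sigma^2$. Multiplying $\varphi$ by a positive constant does not change the network, so we take $\mathbf E\varphi(Z)^2=1$. The infinite width correlation map and its slope at $1$ are

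$$
R(c)=\mathbf E[\varphi(Z)\varphi(Z_c)],\qquad \chi=\mathbf E[\varphi'(Z)^2].
$$

The ordered phase is $\chi<1$, and the edge of chaos is $\chi=1$. For ReLU, $\chi=1/(1+\sigma^2)$.

Fix $\rho\in(0,1)$. A *data set* $X=(x_1,\dots,x_N)$ is a list of $N\geq 2$ unit vectors, in any dimension, with $|\langle x_i,x_j\rangle|\le\rho$ for $i\ne j$. The law of $h_L(X)=(h_L(x_i))_{i\le N}$ depends on $X$ only through its Gram matrix. We measure what layer $L$ remembers by the total variation distance

$$
d_L(X,X')=\mathrm{TV}\big(\mathrm{Law}\,h_L(X),\ \mathrm{Law}\,h_L(X')\big).
$$

This is the best advantage in telling $X$ from $X'$ for an observer who sees layer $L$ exactly but does not see the weights. Everything computed downstream of layer $L$ is such an observer. In particular, $d_L$ is non-increasing in $L$.

**Theorem 1 (Cube-root law).** *Let $\chi=1$, let all widths equal $n\to\infty$, and let $X,X'$ be fixed data sets of the same size with different Gram matrices.*

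1. *If $L/n^{1/3}\to0$, then $d_L(X,X')\to1$, and the Gram matrix of $X$ can be estimated consistently from $h_L(X)$.*
2. *If $L/n^{1/3}\to\infty$, then $d_L(X,X')\to0$.*

**Proposition 1 (The ordered phase remembers longer).** *In the same setting with $\chi<1$, we have $d_L(X,X')\to1$ whenever $L=o(n)$.*

#### 1.1.1 Consequences and Comparison to Earlier Work

The edge of chaos therefore does not maximize the depth to which information propagates. For $n^{1/3}\ll L\ll n$, a normalized ReLU network without biases has forgotten the input angles, while the same network with any fixed $\sigma>0$ has not. This comparison assumes exact arithmetic, since the ordered network stores the angles at an exponentially small scale.

The closest earlier work is by Matzberger and Prochno (2026), who study input recovery from a noisy output of a bias-free ReLU network with known weights. They show that different input angles are separated at depth $L$ only on the scale $L^{-2}$, and that widths $n\gg L^3\log L$ resolve this scale. They also show that the distance between the images of two antipodal inputs concentrates on this scale if and only if $n\gg L^3$. Earlier, Buchanan et al. (2021) bounded the fluctuations of the ReLU tangent kernel by $\sqrt{L^3/n}$, up to logarithms.

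The cubic scale is thus known as a scale of *concentration* for ReLU, and part 1 of Theorem 1 is close to these results in that case. However, the failure of one statistic to concentrate does not bound the information in a layer. Our main contributions are the converse in part 2, which covers every statistic, the exact transition profile, its validity across activations, and the resulting sample complexity.

Jakub and Nica (2024) computed the one-layer mean and variance of the logarithm of the squared sine of the angle for ReLU. We use their technique of expanding this kind of logarithm in empirical averages. Caesar (2026) uses the random walk of the log-distance to compute a finite width shift of the edge of chaos, and also discusses information about input similarity along the edge. Tamai et al. (2023) study finite-size scaling at the transition numerically.

#### 1.1.2 More detailed results for the profile and for finite widths

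For arbitrary widths, put

$$
s_\ell=\frac{\ell^2}{n_\ell},\qquad V_\ell=\sum_{k\le\ell}s_k,\qquad V=V_L,\qquad H=\sum_{\ell\le L}\frac1{n_\ell}.
$$

Let $\gamma=1/2$ if $\varphi'$ has a jump, and $\gamma=1$ otherwise. When $\chi=1$, write $R^\ell$ for the $\ell$-th iterate of $R$ and define

$$
\psi(c)=\lim_{\ell\to\infty}\frac{R^\ell(c)-R^\ell(0)}{R^{\ell+1}(0)-R^\ell(0)}. \tag{1}
$$

This limit exists and is strictly increasing in $c$ (Lemma 2). Let $\Psi(X)=(\psi(\langle x_i,x_j\rangle))_{i<j}$, a vector indexed by pairs $e=\{i,j\}$. Finally, define the positive definite matrix

$$
\Gamma_{e,e'}=\mathbf E\big[(\varphi(Z)^2-\varphi'(Z)^2)^2\big]+\tfrac12|e\cap e'|^2\,\mathbf E[\varphi'(Z)^4].
$$

**Theorem 2 (Exact profile).** *Let $\chi=1$, let $X,X'$ be as in Theorem 1, and set $\Delta\Psi=\Psi(X)-\Psi(X')$. Along any sequence of architectures with $\max_{\ell\le L}s_\ell\to0$ and $V\to v\in[0,\infty]$,*

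$$
d_L(X,X')\longrightarrow 2\Phi\left(\frac{\sqrt{\Delta\Psi^\top\Gamma^{-1}\Delta\Psi}}{2\gamma\sqrt v}\right)-1,
$$

*where $\Phi$ is the standard normal distribution function. The limit is $1$ for $v=0$ and $0$ for $v=\infty$.*

For ReLU and two inputs, $\gamma=1/2$ and $\Gamma=8$, in agreement with the one-layer variance $8/n$ of Jakub and Nica (2024).

Unlike the usual parameter $H$, the sum $V$ depends on the order of the layers. For a fixed number of neurons it is minimized by $n_\ell\propto\ell$, by Cauchy–Schwarz. As $K\to\infty$, the widths $n_\ell=K\ell^4$ preserve the angles at every depth. The widths $n_\ell=K\ell^3$ do not, although $H=O(1/K)$ in both cases.

The next bound allows the number of inputs to grow.

**Theorem 3 (Finite width bound).** *Let $\chi=1$. There is $C=C(\varphi,\sigma,\rho)$ such that, for every architecture and all data sets $X,X'$ of size $N$,*

$$
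d_L(X,X')\le C\left(\frac{\|\Psi(X)-\Psi(X')\|+N^2\sqrt H}{\sqrt V}+N^2H\right).
$$

### 1.2 Practical Consequences: Depth Raises the Sample Complexity

Suppose the first $L$ layers are frozen at initialization and a learner works with their output. The learner is arbitrary. It may, for example, be another deep network trained for any length of time.

**Theorem 4 (Sample complexity).** *Let $\chi=1$, let all widths equal $n\to\infty$, and let $L=o(n^{2/5})$. Consider training inputs $x_1,\dots,x_N$ with labels $q_j\in\{\pm1\}$ summing to zero. Assume that each test input below forms a data set together with the training inputs.*

1. *Let the test input be chosen by a fair coin from two given points with opposite labels. Any rule that sees the training labels and the layer-$L$ representations of the training and test inputs is correct with probability at most*
$$\tfrac12+C\sqrt{Nn/L^3}+o(1).$$
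2. *Fix $\alpha>\beta$. Suppose the test input $x_0$ has inner product at least $\alpha$ with the training inputs of its own class, and at most $\beta$ with the others. Then the linear readout $\operatorname{sign}\sum_jq_j\langle h_L(x_j),h_L(x_0)\rangle$ errs with probability at most*
$$C\frac{L^3}{nN}+C\frac{NL}{n}+o(1).$$

*Here $C$ depends only on $\varphi,\sigma,\rho,\alpha,\beta$, and the $o(1)$ terms are uniform in $N$ and in the data.*

On clustered data, order $1+L^3/n$ examples are therefore necessary and sufficient for a small constant error. At infinite width, one example per class suffices at every depth.

The restriction $L=o(n^{2/5})$ comes from the error terms in Theorem 3, and we do not claim that it is sharp. Our results also do not cover training of the first $L$ layers, or the lengths of the hidden vectors in an unnormalized network.

### 1.3 The Function $\psi$ and the Infinite Width Limit

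We need two deterministic facts, both proved in Appendix A.

**Lemma 1 (The correlation map).** *$R$ is a power series with nonnegative coefficients, $R(1)=1$, and $0<R'<\chi$ on $(-1,1)$. For some $\kappa>0$,*

$$\chi-R'(1-u)\sim\kappa u^\gamma\qquad(u\downarrow0).$$

*In particular, $(1-R(c))/(1-c)$ is bounded above and below by positive constants.*

**Lemma 2 (A coordinate that moves at unit speed).** *Let $\chi=1$. The limit (1) exists and is analytic on $(-1,1)$, with $\psi(0)=0$, $\psi'>0$ and*

$$\psi(R(c))=\psi(c)+1. \tag{2}$$

*Let $\Lambda(t)=\psi(1-e^{-t})$ for $t>-\ln2$. For some $\kappa_1>0$ and $k=0,1,2,3$, we have $\Lambda^{(k)}(t)\sim\kappa_1\gamma^ke^{\gamma t}$ as $t\to\infty$.*

The map $R$ is the generating function of a branching process (Daniely et al., 2016; Liang and Tran-Bach, 2022). At criticality, $\psi$ is the classical generating function of its stationary measure (Kesten et al., 1966; Slack, 1968). For ReLU, $\psi(\cos\theta)\sim3\pi/\theta$ as $\theta\to0$.

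These lemmas explain the exponent. By (2), the quantity

$$Y_\ell^{\{i,j\}}=\psi\big(\langle h_\ell(x_i),h_\ell(x_j)\rangle\big)-\ell$$

is conserved at infinite width. A finite layer perturbs $t=-\ln(1-c)$ by order $n^{-1/2}$. Since $\Lambda'\approx\gamma\ell$ at layer $\ell$, it perturbs $Y_\ell$ by order $\ell/\sqrt n$. The accumulated variance has order $L^3/n$, while the signal $Y_0$ stays of order one.

### 1.4 Outline

Section 2 shows that $Y_\ell$ is close to a martingale and that its increments depend weakly on its position. Section 3 converts these estimates into total variation bounds and proves the four theorems. Appendix A contains the infinite width calculations, and Appendix B treats the ordered phase.

## 2 Critical Networks on Initialization

We write $A\lesssim B$ for $A\le CB$ with $C=C(\varphi,\sigma,\rho)$, and $A\asymp B$ when both directions hold. These constants never depend on $N$ or on the architecture.

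| Symbol | Definition |
|---|---|
| $Y_\ell$ | The vector $(Y_\ell^e)_e$, with undefined entries set to $0$. Thus $Y_0=\Psi(X)$. |
| $I_\ell$ | The interval $[\psi(-\rho)-\ell/2,\ \psi(\rho)+\ell/2]$ |
| $c_\ell(y)$ | $\psi^{-1}(\ell+y)$, the inner product in layer $\ell$ with coordinate $y\in I_\ell$ |
| $t_\ell(y)$ | $-\ln(1-c_\ell(y))=\Lambda^{-1}(\ell+y)$ |
| $u_\ell$ | $1-c_\ell(0)=1-R^\ell(0)$ |
| $w_\ell(y)$ | $\Lambda'(t_\ell(y))$ |

*Table 1: Notation for the case $\chi=1$.*

By Lemma 2, $e^{\gamma t_\ell(y)}\asymp\ell$ for $\ell\ge1$ and $y\in I_\ell$. Differentiating the definitions gives, on the same range,

$$
1-c_\ell(y)\asymp u_\ell,\qquad t_\ell'\asymp\frac1\ell,\qquad c_\ell'\asymp\frac{u_\ell}\ell,\qquad |c_\ell''|\lesssim\frac{u_\ell}{\ell^2},\qquad w_\ell\asymp\ell,\qquad|w_\ell'|\lesssim1. \tag{3}
$$

Also $w_\ell(0)\sim\gamma\ell$, and $R(c_{\ell-1}(y))=c_\ell(y)$ by (2).

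### 2.1 One Layer

Let $a\ne a'$ be unit vectors with inner product $c$. For a neuron with weight row $g$ and bias $b$, put $\varphi_a=\varphi(\langle g,a\rangle+\sigma b)$ and

$$
D=\frac{\varphi_a-\varphi_{a'}}{\sqrt{2(1-R(c))}},\qquad U=\big(\varphi_a^2-1,\ \varphi_{a'}^2-1,\ D^2-1,\ D(\varphi_a+\varphi_{a'})\big).
$$

The vector $U$ has mean zero. Each of its moments is bounded uniformly in $a,a'$, because $\varphi$ is Lipschitz and $1-R(c)\asymp\|a-a'\|^2$. The average $S$ of $U$ over $n$ neurons therefore satisfies

$$\mathbf ES=0,\qquad\mathbf E\|S\|^2\lesssim n^{-1},\qquad\mathbf E\|S\|^4\lesssim n^{-2}. \tag{4}$$

For nonzero vectors $p,q$,

$$1-\frac{\langle p,q\rangle}{\|p\|\|q\|}=\frac{\|p-q\|^2-(\|p\|-\|q\|)^2}{2\|p\|\|q\|}.$$

Apply this to the two activation vectors. The inner product $c^+$ after the layer satisfies

$$
\frac{1-c^+}{1-R(c)}=F(S):=\frac{1+S_3-S_4^2\big/\big(\sqrt{1+S_1}+\sqrt{1+S_2}\big)^2}{\sqrt{(1+S_1)(1+S_2)}}. \tag{5}
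$$

Since $F(0)=1$, we can fix a smooth, compactly supported $\eta:\mathbb R^4\to\mathbb R$ that equals $-\ln F$ on a ball $\|S\|\le\delta_0$, with $\sup|\eta|$ as small as we wish. Call the layer *regular* for the pair if $\|S\|\le\delta_0$. By (4), this fails with probability $O(1/n)$. We write

$$\xi=\nabla\eta(0)\cdot U=\tfrac12(\varphi_a^2+\varphi_{a'}^2)-D^2,\qquad\bar\xi=\nabla\eta(0)\cdot S.$$

So far $\chi$ was arbitrary. For the rest of Sections 2 and 3, let $\chi=1$ and $\sup|\eta|<\ln(2/(1+\rho))$. Suppose a pair has coordinate $y\in I_{\ell-1}$ in layer $\ell-1$, and layer $\ell$ is regular for it. By (5), its coordinate increases by exactly

$$
G_\ell(y,S):=\Lambda\big(t_\ell(y)+\eta(S)\big)-\Lambda\big(t_\ell(y)\big)=:w_\ell(y)\bar\xi+Q_\ell(y,S).
$$

The function $G_\ell$ is defined for every $S$ and vanishes at $S=0$. By Lemma 2 and (3), its first two derivatives in $S$ are $O(\ell)$, and their derivatives in $y$ are $O(1)$. Taylor's theorem gives

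$$
\begin{aligned}
|G_\ell|&\lesssim\ell\|S\|,&\|\nabla_SG_\ell\|&\lesssim\ell,&|\partial_yG_\ell|&\lesssim\|S\|,\\
|Q_\ell|&\lesssim\ell\|S\|^2,&\|\nabla_SQ_\ell\|&\lesssim\ell\|S\|,&|\partial_yQ_\ell|&\lesssim\|S\|^2.
\end{aligned} \tag{6}
$$

In particular,

$$|\mathbf EG_\ell|\lesssim\ell/n_\ell,\qquad\mathbf EG_\ell^2\lesssim s_\ell. \tag{7}$$

### 2.2 One Pair Through Many Layers

Fix a pair and drop its superscript. Let $S_{(k)}$ and $\bar\xi_k$ denote its averages in layer $k$. Let $\tau$ be the first $\ell\geq1$ such that layer $\ell$ is not regular or $Y_\ell\notin I_\ell$. Define

$$
\hat Y_\ell=Y_0+\sum_{k\le\ell\wedge\tau}G_k(Y_{k-1},S_{(k)}),\qquad M_\ell=\sum_{k\le\ell\wedge\tau}w_k(0)\,\bar\xi_k.
$$

Then $\hat Y_\ell=Y_\ell$ for $\ell<\tau$, and $M$ is a martingale.

**Lemma 3 (Linearization).** *If $H\le1$, then:*

1. $\mathbf E\max_{1\le\ell\le L}(\hat Y_\ell-Y_0)^2/\ell^2\lesssim H$ *and* $\mathbf P(\tau\le L)\lesssim H$.
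2. $\mathbf E(\hat Y_\ell-Y_0)^2\lesssim V_\ell$ *for* $\ell\le L$.
3. $\mathbf E(\hat Y_L-Y_0-M_L)^2\lesssim(1+V)H$.

*Proof.* Let $P_\ell=\sum_{k\le\ell\wedge\tau}G_k/k$. By (7), its $k$-th increment has conditional mean and conditional second moment $O(1/n_k)$. Doob's inequality, applied to the martingale part, gives $\mathbf E\max_\ell P_\ell^2\lesssim H+H^2$. Summation by parts gives

$$|\hat Y_\ell-Y_0|=\Big|\ell P_\ell-\sum_{k<\ell}P_k\Big|\le2\ell\max_k|P_k|,$$

which proves the first bound. If $\tau\le L$, then either layer $\tau$ is irregular or $|\hat Y_\tau-Y_0|>\tau/2$. Both events have probability $O(H)$.

For part 2, the martingale part of $\hat Y_\ell-Y_0$ has variance $O(V_\ell)$. The drift is at most a constant times $\sum_{k\le\ell}k/n_k\le\sqrt{V_\ell H}$.

For part 3, the difference equals

$$\sum_{k\le L\wedge\tau}\big(w_k(Y_{k-1})-w_k(0)\big)\bar\xi_k+\sum_{k\le L\wedge\tau}Q_k.$$

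The first sum is a martingale. By (3) and part 2, its variance is $\lesssim\sum_k\mathbf E\hat Y_{k-1}^2/n_k\lesssim(1+V)H$. By (4) and (6), the second sum has $L^2$ norm $\lesssim\sum_kk/n_k\le\sqrt{VH}$. ∎

### 2.3 Two Data Sets Through One Layer

Now let $y=(y_e)_e$ be a vector indexed by pairs. Let $C_\ell(y)$ be the symmetric $N\times N$ matrix with unit diagonal and off-diagonal entries $c_\ell(y_e)$.

Given that layer $\ell-1$ has Gram matrix $C_{\ell-1}(y)$, the pre-activation matrix of layer $\ell$ has $n_\ell$ independent rows with law $\mathcal N(0,C_{\ell-1}(y)+\sigma^2\mathbf 1\mathbf 1^\top)$. Call its law $\mathcal K_\ell(y)$. Let $\Gamma_\ell(y)$ be the covariance matrix of $(\xi^e)_e$ for one row.

**Lemma 4 (Dependence on the position).** *There is $\varepsilon\in(0,1/2)$, independent of $N$, such that the following holds for $\ell\ge2$ and $\|y\|,\|y'\|\le\varepsilon(\ell-1)$. The matrix $C_{\ell-1}(y)$ is positive definite, and:*

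1. $\mathrm{KL}(\mathcal K_\ell(y)\,\|\,\mathcal K_\ell(y'))\lesssim\|y-y'\|^2/s_\ell$.
2. *The two laws can be coupled so that $\Delta=\big(G_\ell(y_e,S^e)-G_\ell(y'_e,S'^e)\big)_e$ satisfies*
$$\mathbf E\|\Delta\|^2\lesssim\frac{N\|y-y'\|^2}{n_\ell},\qquad\|\mathbf E\Delta\|\lesssim\frac{\sqrt N\,\|y-y'\|}{n_\ell}.$$
3. *The entries of $\Gamma_\ell(y)-\Gamma_\ell(0)$ are $O(\sqrt N\|y\|/\ell)$, and $\Gamma_\ell(0)\to\Gamma$ as $\ell\to\infty$.*

*Proof.* Write $u=u_{\ell-1}$, $C=C_{\ell-1}(y)$ and $C'=C_{\ell-1}(y')$. By (3),

$$\|C-C'\|_F\lesssim u\|y-y'\|/\ell. \tag{8}$$

Since $C_{\ell-1}(0)=uI+(1-u)\mathbf 1\mathbf 1^\top\succeq uI$, a small enough $\varepsilon$ ensures $C,C'\succeq uI/2$.

For centered Gaussians with covariances $\Sigma,\Sigma'\succeq uI/2$, the two KL divergences sum to

$$\tfrac12\operatorname{tr}\big[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big]\le2\|\Sigma-\Sigma'\|_F^2/u^2.$$

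Multiplying by $n_\ell$ and using (8) proves part 1.

For part 2, let $a_i$ and $a_i'$ be the rows of $B=C^{1/2}$ and $B'=C'^{1/2}$. Feed both lists of unit vectors into the same neurons. The identity $C-C'=B(B-B')+(B-B')B'$ gives

$$\sum_i\|a_i-a_i'\|^2\le\frac{\|C-C'\|_F^2}{(\lambda_{\min}(B)+\lambda_{\min}(B'))^2}\lesssim\frac{u\|y-y'\|^2}{\ell^2}.$$

Fix $e=\{i,j\}$ and put $\delta_e=\|a_i-a_i'\|+\|a_j-a_j'\|$. The variables $\varphi_{a_i}-\varphi_{a_j}$ and $\varphi_{a_i'}-\varphi_{a_j'}$ have $L^2$ and $L^4$ norms $\asymp\sqrt u$, and they differ by $O(\delta_e)$ in $L^4$. Their normalized versions $D,D'$ therefore differ by $O(\delta_e/\sqrt u)$ in $L^4$. Hölder's inequality gives $\mathbf E\|U^e-U'^e\|^2\lesssim\delta_e^2/u$. Each index belongs to $N-1$ pairs, so

$$n_\ell\sum_e\mathbf E\|S^e-S'^e\|^2=\sum_e\mathbf E\|U^e-U'^e\|^2\lesssim\frac{N\|y-y'\|^2}{\ell^2}. \tag{9}$$

By (6),

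$$|\Delta_e|\lesssim|y_e-y_e'|\,\|S^e\|+\ell\|S^e-S'^e\|.$$

Only the terms $Q_\ell$ contribute to the mean, so (6) also gives

$$|\mathbf E\Delta_e|\lesssim|y_e-y_e'|\,\mathbf E\|S^e\|^2+\ell\,\mathbf E\big[(\|S^e\|+\|S'^e\|)\|S^e-S'^e\|\big].$$

Part 2 now follows from (4), (9) and Cauchy–Schwarz.

The first claim in part 3 follows from (9), since $\xi^e$ is a fixed linear function of $U^e$. The limit is computed in Appendix A.3. ∎

## 3 Total Variation Bounds

### 3.1 Statement of the Key Estimate and Outline of the Method

Let $\mathcal P_{m,y}$ be the law of layer $L$, given that layer $m$ has Gram matrix $C_m(y)$.

**Proposition 2 (Smoothing).** *If $1\le m<L$ and $\|y\|,\|y'\|\le\varepsilon m/8$, then*

$$\mathrm{TV}(\mathcal P_{m,y},\mathcal P_{m,y'})\lesssim\frac{\|y-y'\|}{\sqrt{V-V_m}}+N^2H.$$

The method is coupling by change of measure (Arnaudon et al., 2006; see Altschuler and Chewi, 2023, for discrete time). We run two networks with shared randomness. Before each layer, we move the Gram matrix of the second network slightly towards that of the first. Lemma 4(1) bounds the cost of each move in relative entropy. Lemma 4(2) shows that the layers barely change the remaining gap, measured in the coordinate $\psi$.

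### 3.2 Steering the Gram Matrix - Proof of Proposition 2

We may assume $y\ne y'$ and $N^2H\le1$. Put $r_\ell=V-V_\ell$. We construct two sequences of layers with coordinates $Y_\ell$ and $Y'_\ell$, starting from $Y_m=y$ and $Y_m'=y'$. For $m\le\ell<L$, define the rescaled gap

$$A_\ell=\frac{r_m}{r_\ell}(Y_\ell-Y_\ell').$$

Say that the coupling is *intact at $\ell$* if layers $m+1,\dots,\ell$ were regular for every pair in both sequences, and

$$\|Y_k\|\le\varepsilon k/2,\qquad\|A_k\|\le2\|y-y'\|\qquad(m\le k\le\ell).$$

It is intact at $m$. Whenever it is intact at $\ell$, we have $\|Y_\ell-Y'_\ell\|\le\|A_\ell\|\le\varepsilon m/2$. The segment from $Y_\ell$ to $Y'_\ell$ then lies in the ball of radius $\varepsilon\ell$.

**Construction.** If the coupling is intact at $\ell-1$, choose on that segment the point

$$\tilde Y=Y'_{\ell-1}+\frac{s_\ell}{r_m}A_{\ell-1},\qquad\text{so that}\qquad Y_{\ell-1}-\tilde Y=\frac{r_\ell}{r_m}A_{\ell-1}. \tag{10}$$

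Draw the two pre-activation matrices of layer $\ell$ from $\mathcal K_\ell(Y_{\ell-1})$ and $\mathcal K_\ell(\tilde Y)$, coupled as in Lemma 4(2). Regularity of the second layer is understood relative to $\tilde Y$. Once the coupling is broken, each sequence follows the ordinary network transitions.

The first sequence is an ordinary network, so its output has law $\mathcal P_{m,y}$. If the coupling is intact at $L-1$, then $r_L=0$ forces $\tilde Y=Y_{L-1}$, and the two outputs coincide.

**The coupling rarely breaks.** The probability that it first breaks at an irregular layer is $O(N^2H)$. At a regular layer $\ell<L$, with the coupling intact at $\ell-1$, the increments of $Y$ and $A$ are

$$\big(G_\ell(Y^e_{\ell-1},S^e)\big)_e\qquad\text{and}\qquad\frac{r_m}{r_\ell}\Delta.$$

Both expressions are also defined at an irregular layer. Sum each of them over $m<\ell<L$, stopping at the layer where the coupling breaks.

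Apply the proof of Lemma 3(1) to each coordinate of the first sum. The probability that its norm exceeds $3\varepsilon k/8$ at some layer $k$ is $O(N^2H)$.

By (10) and Lemma 4(2), the terms of the second sum have conditional second moment $O(N\|y-y'\|^2/n_\ell)$ and conditional mean $O(\sqrt N\|y-y'\|/n_\ell)$. By Doob's inequality, the probability that its norm ever exceeds $\|y-y'\|$ is $O(NH)$.

Outside these three events the coupling stays intact. The two outputs therefore differ with probability $O(N^2H)$.

**The cost of steering is small.** Condition on the joint past. If the coupling is intact, the next pre-activation matrix of the second sequence has law $\mathcal K_\ell(\tilde Y)$, whereas an ordinary network would use $\mathcal K_\ell(Y'_{\ell-1})$. By Lemma 4(1), the KL divergence between these laws is

$$\lesssim\frac1{s_\ell}\Big(\frac{s_\ell}{r_m}\Big)^2\|A_{\ell-1}\|^2\lesssim\frac{s_\ell\|y-y'\|^2}{r_m^2}.$$

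If the coupling is broken, the divergence is zero.

The ordinary transition depends only on the past of the second sequence. By convexity of KL, the same bound therefore holds when we condition only on that past. Since $\sum_{\ell>m}s_\ell=r_m$, the chain rule bounds the divergence of the whole second sequence from an ordinary network by $O(\|y-y'\|^2/r_m)$. By Pinsker's inequality, its output is within $O(\|y-y'\|/\sqrt{r_m})$ of $\mathcal P_{m,y'}$ in total variation. The triangle inequality completes the proof. ∎

### 3.3 The Finite Width Bound - Proof of Theorem 3

Assume $N^2H\le1$, since otherwise there is nothing to prove. As $\|\Psi(X)\|\lesssim N$, we can choose an integer $m\asymp N$ with $\|\Psi(X)\|,\|\Psi(X')\|\le\varepsilon m/16$.

If $m\ge L$ or $V<2V_m$, then $V\le2m^2H\lesssim N^2H$, and the claimed bound is trivial. Otherwise $V-V_m\ge V/2$. Run independent networks on $X$ and $X'$ up to layer $m$. By Lemma 3(1), outside an event of probability $O(N^2H)$, no pair has stopped and $\|Y_m\|,\|Y'_m\|\le\varepsilon m/8$. By Lemma 3(2) and $V_m\le m^2H$,

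$$\mathbf E\|\hat Y_m-\hat Y_m'\|\le\|\Psi(X)-\Psi(X')\|+O(N^2\sqrt H).$$

Apply Proposition 2 conditionally on layer $m$, and average. ∎

### 3.4 The Profile - Proofs of Theorems 2 and 1

*Proof of Theorem 2.* We have $H\le\max_\ell s_\ell\sum_\ell\ell^{-2}\to0$. The case $v=\infty$ then follows from Theorem 3. For $v<\infty$, we first show that

$$Y_L\ \Rightarrow\ \mathcal N(\Psi(X),\gamma^2v\Gamma). \tag{11}$$

By Lemma 3, with probability tending to one no pair stops. Moreover, $Y_L-Y_0-M_L$ and $\max_k\|Y_k-Y_0\|/k$ tend to zero in probability. When no pair stops, the conditional covariances of the increments of $M$ sum to

$$\sum_{k\le L}s_k\,\frac{w_k(0)^2}{k^2}\,\Gamma_k(Y_{k-1}).$$

For fixed $k_0$, the terms with $k\le k_0$ contribute $O(k_0\max_k s_k)\to0$. For $k>k_0$, Lemma 4(3) and $w_k(0)\sim\gamma k$ show that the factor multiplying $s_k$ is uniformly as close to $\gamma^2\Gamma$ as we wish, with probability tending to one, once $k_0$ is large. The sum thus converges in probability to $\gamma^2v\Gamma$.

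The fourth moments of the increments sum to $O(\sum_ks_k^2)\to0$. A martingale array with this property, whose conditional covariance converges in probability to a constant matrix, is asymptotically centered Gaussian with that covariance (Hall and Heyde, 1980, Corollary 3.1). This proves (11).

The expression in Theorem 2 is the total variation distance between the two Gaussian limits given by (11). Since $Y_L$ is a function of $h_L(X)$, and total variation is lower semicontinuous under weak convergence, $\liminf d_L$ is at least this expression. This settles the case $v=0$.

For the upper bound, let $0<v'<v$. Since $\max_\ell s_\ell\to0$, we can choose $m<L$ with $V_m\to v'$, and then $m\to\infty$. Apply (11) at layer $m$ to both data sets. Let $(\mathcal Y,\mathcal Y')$ be a maximal coupling of the two Gaussian limits. By Skorokhod representation and gluing, we can couple the two networks up to layer $m$ so that $(Y_m,Y_m')\Rightarrow(\mathcal Y,\mathcal Y')$.

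With probability tending to one, no pair has stopped by layer $m$ and both vectors have norm at most $\varepsilon m/8$. For any $\delta>0$,

$$\liminf\mathbf P(\|Y_m-Y_m'\|<\delta)\ge\mathbf P(\mathcal Y=\mathcal Y').$$

Proposition 2 therefore gives

$$\limsup d_L\le\mathbf P(\mathcal Y\ne\mathcal Y')+O\big(\delta/\sqrt{v-v'}\big).$$

Let $\delta\downarrow0$, and then $v'\uparrow v$. ∎

*Proof of Theorem 1.* In part 1, $\max_\ell s_\ell\le V\le L^3/n\to0$. Theorem 2 gives $d_L\to1$. By (11), $\psi^{-1}(Y_L^{\{i,j\}})\to\langle x_i,x_j\rangle$ in probability.

In part 2, fix $K$ and let $L'=\lceil Kn^{1/3}\rceil$. Eventually $d_L\le d_{L'}$. Theorem 2 applies at depth $L'$ with $v=K^3/3$. Now let $K\to\infty$. ∎

### 3.5 Sample Complexity - Proof of Theorem 4

Here $H=L/n$ and $L^3/(3n)\le V\le L^3/n$. Constants may also depend on $\alpha$ and $\beta$.

**Part 1.** We may assume $N\le L^3/n$. The two possible data sets differ only in the $N$ pairs that contain the test input, so $\|\Delta\Psi\|\lesssim\sqrt N$. Theorem 3 gives

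$$d_L\lesssim\sqrt{\frac{Nn}{L^3}}+\frac{N^2}L+\frac{N^2L}n\le\sqrt{\frac{Nn}{L^3}}+\frac{L^5}{n^2}+\frac{L^7}{n^3}.$$

The last two terms tend to zero. Any rule succeeds with probability at most $(1+d_L)/2$.

**Part 2.** Assume the test label is $+1$, and use the superscript $j$ for the pair $\{0,j\}$. Outside an event of probability $O(NH)$, none of these pairs stops. The score of the readout is then $\sum_jq_jc_L(Y_L^j)$. By (3) and the margin assumption,

$$\frac1N\sum_jq_jc_L(Y_0^j)\ge\tfrac12\big(c_L(\psi(\alpha))-c_L(\psi(\beta))\big)\gtrsim c_L'(0).$$

Write $\delta_j=\hat Y_L^j-Y_0^j$. When no pair stops, (3) also gives

$$\frac{c_L(Y^j_L)-c_L(Y_0^j)}{c_L'(0)}=M_L^j+(\delta_j-M_L^j)+O\Big(\frac{|\delta_j|+\delta_j^2}L\Big).$$

By Lemma 3, the last two terms have expected absolute value

$$\lesssim\sqrt{(1+V)H}+(\sqrt V+V)/L=o(1).$$

By the inequalities of Markov and Chebyshev, it remains to show that

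$$\mathbf E\Big(\frac1N\sum_jq_jM_L^j\Big)^2\lesssim\frac VN+o(1). \tag{12}$$

For $i\ne j$, apply Lemma 4(3) to the three inputs $x_0,x_i,x_j$. Suppose none of their three pairs has stopped before layer $k$, and let $y\in\mathbb R^3$ be their coordinates in layer $k-1$. Then the conditional covariance of $\xi^i$ and $\xi^j$ in layer $k$ is

$$g_k+O\big((1+\|y\|)/k\big),$$

where $g_k=\Gamma_k(0)_{\{0,1\},\{0,2\}}$ is bounded and does not depend on $i,j$. Outside the range of Lemma 4 this estimate holds trivially, because the covariances are bounded. Lemma 3 now gives

$$\mathbf E[M_L^iM_L^j]=\sum_{k\le L}\frac{w_k(0)^2}n\Big(g_k+O\Big(\frac{1+\sqrt V}k+H\Big)\Big).$$

We also have $\mathbf E(M^j_L)^2\lesssim V$ and $\sum_{i\ne j}q_iq_j=-N$. The left side of (12) is therefore

$$\lesssim\frac VN+(1+\sqrt V)\frac{L^2}n+VH.$$

The last two terms tend to zero for $L=o(n^{2/5})$. ∎

## Appendix A. Infinite Width Calculations

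### A.1 The Correlation Map - Proof of Lemma 1

Condition on the bias and expand in Hermite polynomials. Mehler's formula shows that $R$ has nonnegative coefficients and that $R'(c)=\mathbf E[\varphi'(Z)\varphi'(Z_c)]$. Hence

$$\chi-R'(c)=\tfrac12\mathbf E\big[(\varphi'(Z)-\varphi'(Z_c))^2\big].$$

For $|c|<1$, the pair $(Z,Z_c)$ has a positive density. Since $\varphi'$ is nonnegative and not almost everywhere constant, $0<R'(c)<\chi$.

For $c=1-u$, write $Z$ and $Z_c$ as $\bar Z\pm\sqrt{u/2}\,\zeta$, where $\bar Z\sim\mathcal N(0,1+\sigma^2-u/2)$ and $\zeta\sim\mathcal N(0,1)$ are independent. If $\varphi'$ is Lipschitz, it is differentiable almost everywhere. Dominated convergence then gives $(\chi-R'(1-u))/u\to\mathbf E\varphi''(Z)^2>0$.

If $\varphi'$ has jumps, each jump point lies between $Z$ and $Z_c$ with probability asymptotic to a positive multiple of $\sqrt u$. Two different jump points do so with probability exponentially small in $1/u$. The Lipschitz part contributes $O(u)$, and the cross term is $O(u^{3/4})$ by Cauchy–Schwarz. This gives $\gamma=1/2$. ∎

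### A.2 Construction of $\psi$ - Proof of Lemma 2

By Lemma 1, $\delta(c)=R(c)-c$ is positive and decreasing on $(-1,1)$. Every orbit of $R$ therefore increases to $1$. Write $c_\ell=R^\ell(0)$. The mean value theorem gives $\delta(c_{\ell+1})/\delta(c_\ell)\to1$.

Let $\psi_\ell$ be the quotient in (1). It is a power series with nonnegative coefficients, and

$$\psi_\ell(c_k)=\sum_{j<k}\delta(c_{\ell+j})/\delta(c_\ell)\le k.$$

So the $\psi_\ell$ are locally bounded in the unit disc. A subsequence converges to an analytic function $\psi$ with nonnegative coefficients and $\psi(0)=0$. For $0\le c\le c_k$,

$$\psi_\ell(R(c))-\psi_\ell(c)=\frac{\delta(R^\ell(c))}{\delta(c_\ell)}\in\Big[\frac{\delta(c_{\ell+k})}{\delta(c_\ell)},\,1\Big].$$

This proves (2) on $[0,1)$, and hence on $(-1,1)$ by analyticity. In particular $\psi$ is not constant, so $\psi'>0$ on $(0,1)$. The identity $\psi'(c)=\psi'(R^k(c))\,(R^k)'(c)$ extends this to $(-1,1)$.

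By Lemma 1, $u_{\ell+1}=u_\ell-\big(\frac{\kappa}{1+\gamma}+o(1)\big)u_\ell^{1+\gamma}$. With $\kappa_1=(1+\gamma)/(\gamma\kappa)$, this gives $\kappa_1(u_{\ell+1}^{-\gamma}-u_\ell^{-\gamma})\to1$. Thus $\kappa_1u_\ell^{-\gamma}\sim\ell=\psi(1-u_\ell)$. By monotonicity,

$$\psi(1-u)\sim\kappa_1u^{-\gamma}.$$

Every derivative of $\psi$ is monotone on $[0,1)$, so this asymptotic can be differentiated repeatedly. Indeed, each derivative is squeezed between the difference quotients of the previous one over $[(1-\epsilon)u,u]$ and $[u,(1+\epsilon)u]$, and we let $u\to0$ and then $\epsilon\to0$. The chain rule gives the asymptotics of $\Lambda^{(k)}$.

Finally, (2) and the mean value theorem give $\psi(c)=\psi_\ell(c)\,\psi'(p_\ell)/\psi'(p'_\ell)$ for points with $\psi(p_\ell)\sim\psi(p'_\ell)\sim\ell$. By the asymptotics just proved, the ratio of derivatives tends to one. So the full sequence in (1) converges. ∎

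### A.3 Covariance Calculation

At $y=0$, the pre-activations of one neuron can be written as $\bar Z+\sqrt u\,\zeta_i$, where $u=u_{\ell-1}$. Here $\bar Z\sim\mathcal N(0,1+\sigma^2-u)$ and the $\zeta_i\sim\mathcal N(0,1)$ are independent. Since $1-R(1-u)\sim u$, at almost every value $z$ of $\bar Z$ we have

$$\xi^{\{i,j\}}\to\big(\varphi(z)^2-\varphi'(z)^2\big)-\varphi'(z)^2\Big(\frac{(\zeta_i-\zeta_j)^2}2-1\Big).$$

The last bracket has mean zero. Its covariance for two pairs $e,e'$ is $\frac12|e\cap e'|^2$. As $\varphi$ is Lipschitz, dominated convergence gives $\Gamma_\ell(0)\to\Gamma$.

We have $\frac12|e\cap e'|^2=1\{e=e'\}+\frac12|e\cap e'|$, and $(|e\cap e'|)_{e,e'}$ is a Gram matrix. Hence $\Gamma\succeq\mathbf E[\varphi'(Z)^4]\,I$, and $\Gamma$ is positive definite.

## Appendix B. The Ordered Phase - Proof of Proposition 1

Let $\mu=\ln(1/\chi)>0$ and $T(t)=-\ln(1-R(1-e^{-t}))$. By Lemma 1, $T'>0$ and $T(t)\ge t+\mu$. As $t\to\infty$,

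$$T(t)=t+\mu+O(e^{-\gamma t}),\qquad T'(t)=1+O(e^{-\gamma t}).$$

Hence $\Omega(t)=\lim_k(T^k(t)-k\mu)$ exists and has the continuous positive derivative $\prod_{k\ge0}T'(T^k(t))$. It satisfies $\Omega\circ T=\Omega+\mu$ and $\Omega(t)=t+O(e^{-\gamma t})$.

Choose a pair on which the two Gram matrices differ, and let $t_\ell=-\ln(1-\langle h_\ell(x_i),h_\ell(x_j)\rangle)$. In Section 2.1, take $\sup|\eta|<\mu/2$. With probability $1-O(L/n)$, all layers are regular. On this event, (5) gives

$$t_\ell=T(t_{\ell-1})+\eta(S_{(\ell)}),\qquad t_\ell\ge t_0+\ell\mu/2.$$

By (4), each $\eta(S_{(\ell)})$ has conditional mean and conditional second moment $O(1/n)$. Stop at the first irregular layer. By Doob's inequality, the largest partial sum of these variables tends to zero in probability when $L=o(n)$.

Fix $k$. By continuity, $\Omega(t_\ell)-\ell\mu\to\Omega(t_0)$ in probability, uniformly over $\ell\le k\wedge L$. If $L>k$, then on the regular event

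$$\big(\Omega(t_L)-L\mu\big)-\big(\Omega(t_k)-k\mu\big)=\sum_{k<\ell\le L}\eta(S_{(\ell)})+O(e^{-\gamma\mu k/2}).$$

Letting $n\to\infty$ and then $k\to\infty$ shows that $\Omega(t_L)-L\mu\to\Omega(t_0)$ in probability. Since $\Omega$ is strictly increasing, this statistic separates $X$ from $X'$ with probability tending to one. ∎
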